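# The Quadratic Cost of Kendall's Tau based Principal Component Analysis for High Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under an elliptical distribution, the sample multivariate Kendall's tau matrix and the sample spatial-sign covariance matrix have the same target. The main argument for the second is speed, because the first is a sum over all pairs of observations. We ask whether a better algorithm can avoid this quadratic cost. Let the dimension be $d\approx n^{\eta}$ with $0<\eta<1/2$. Under either of two standard worst-case complexity hypotheses, we prove that neither the Kendall's tau matrix nor its leading eigenvector can be computed to $C\log n$ digits in time $n^{2-\delta}$, where $C$ is a large constant. The bound holds for typical samples from the model, including normal and $t$ samples, even if the algorithm knows the distribution. The spatial-sign eigenvector can be computed to the same accuracy in nearly linear time. We also give, for small $\eta$, a subquadratic algorithm for the Kendall's tau matrix with error $n^{-1.72}$, whereas random subsampling of pairs stops at $n^{-1}$.

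*Keywords*: Average-case complexity; Elliptical distribution; Multivariate Kendall's tau; Principal component analysis; Spatial-sign covariance matrix.

## 1 Introduction

Principal component analysis (PCA) summarizes data by the leading eigenvectors of a scatter matrix. The sample covariance matrix is unreliable for heavy-tailed observations, so it is often replaced by a matrix built from directions only. Two choices are common. The spatial-sign covariance matrix uses the directions from a center to the observations. The multivariate Kendall's tau matrix uses the directions between pairs of observations. For elliptical distributions, both have the population eigenvectors of the scatter matrix (Marden, 1999).

In high dimensions, Han and Liu (2018) developed the Kendall's tau method under the name elliptical component analysis (ECA). Zhao, Wang and Feng (2024) obtained comparable rates for spatial-sign PCA (SPCA). Their case for SPCA rests largely on computation. They count $n^2d^2$ operations for ECA against $nd^2$ for SPCA, and their timings grow quadratically and linearly in $n$, respectively. Feng (2026) surveys the area, and Pham et al. (2026) give a streaming procedure for the same model.

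An operation count describes only one algorithm. The classical Kendall's tau is also a sum over pairs, yet Knight (1966) computed it in time $O(n\log n)$. In fixed dimension, multipole methods evaluate similar sums to high accuracy in nearly linear time (Greengard and Rokhlin, 1987). So it is natural to ask whether ECA is inherently slower than SPCA on the data for which both were designed.

Existing shortcuts do not settle this question. Incomplete U-statistics use a subset of the pairs (Blom, 1976; Dümbgen and Nordhausen, 2024), and spectral sparsification reweights such a subset (Quanrud, 2021). Their cost grows like the inverse square of the error. Quadratic lower bounds for kernel sums are due to Backurs et al. (2017), Alman et al. (2020) and Alman and Guan (2024), but these concern point sets chosen by an adversary. Lower bounds of this kind for random inputs are known for algebraic and counting problems (Ball et al., 2017; Boix-Adserà et al., 2019). We know of none for a kernel statistic of a normal or elliptical sample.

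This paper has three main results. First, we prove a conditional quadratic lower bound for computing the Kendall's tau matrix of an elliptical sample to $O(\log n)$ digits. Second, we prove the same bound for its leading eigenvector alone, so nothing is gained by avoiding the matrix. Third, we give a subquadratic algorithm that is far more accurate than subsampling of pairs.

The first proof starts from the extrapolation method of Lipton (1991), in the Gaussian form that Aaronson and Arkhipov (2013) used for permanents. Two further steps keep the number of digits logarithmic, with a constant that does not depend on $\eta$. We move only about $\sqrt d$ coordinates, and we couple the observations one at a time, repairing the few mismatches directly. The lower bounds concern evaluation of the estimator to an accuracy much finer than its sampling error. They do not exclude fast estimators with the same statistical behavior.

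Section 2 treats high accuracy and Section 3 treats moderate accuracy. Section 4 concludes, and the Appendix contains the proofs.

*Notation*: We write $\|\cdot\|$ for the Euclidean or Hermitian norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a symmetric matrix $\mathbf M$, $\lambda_j(\mathbf M)$ is the $j$th largest eigenvalue and $u_j(\mathbf M)$ is a corresponding unit eigenvector. The pseudoinverse is $\mathbf M^+$, the coordinate vectors are $e_j$, and $U(x)=x/\|x\|$ with $U(0)=0$. The symbol $\tilde O$ hides powers of $\log n$. Positive constants $c,C$ may depend on all fixed parameters and may change between lines.

## 2 ECA and SPCA: High Accuracy Setting

Let
$$X_i=\mu+\xi_i\mathbf\Sigma^{1/2}G_i/\|G_i\|,\qquad i=1,\dots,n,\tag{1}$$
where the $G_i\sim N(0,\mathbf I_d)$ and the identically distributed $\xi_i>0$ are all independent. Let $\hat\mu$ be the spatial median, which minimizes $\sum_i\|X_i-x\|$ over $x$. With $\mathbf H_{ij}=U(X_i-X_j)U(X_i-X_j)^T$, define
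$$\hat{\mathbf K}=\binom n2^{-1}\sum_{i<j}\mathbf H_{ij},\qquad \hat{\mathbf S}=\frac1n\sum_{i=1}^nU(X_i-\hat\mu)U(X_i-\hat\mu)^T .$$
The ECA estimator is $u_1(\hat{\mathbf K})$ and the SPCA estimator is $u_1(\hat{\mathbf S})$. By Lemma B.1 of Han and Liu (2018), $\mathbf K=E\hat{\mathbf K}$ equals $E\{U(X_1-\mu)U(X_1-\mu)^T\}$.

For fixed $\eta\in(0,1/2)$ and $\kappa>1$, we assume the following.

- **(A1)** $d=\lceil n^\eta\rceil$, the entries of $\mu$ are bounded by $\kappa$, the eigenvalues of $\mathbf\Sigma$ lie in $[1/\kappa,\kappa]$, and $\lambda_1(\mathbf\Sigma)-\lambda_2(\mathbf\Sigma)\ge1/\kappa$.
- **(A2)** $E\xi_1^2+E\xi_1^{-4}\le\kappa$.
- **(A3)** The vector $\mu$, an eigendecomposition of $\mathbf\Sigma$, and $n$ draws of $\xi_1$ can be generated to $\lceil\log^3n\rceil$ binary places in time $\tilde O(nd^2)$.

Both estimators are scale invariant, and (A2) fixes the scale so that $\xi_1$ is of order one. Assumption (A3) says that the model can be simulated. After division by $\sqrt d$, the normal, $t_3$ and normal mixture families used by Zhao et al. (2024) satisfy these conditions. The range $\eta<1/2$ is the range in which $nd^2=o(n^2)$.

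An algorithm is a randomized word-RAM program that receives the sample rounded to $\lceil\log^2n\rceil$ binary places. It *computes a statistic to accuracy $n^{-a}$* if its output is within $n^{-a}$ of the statistic in the norm $\|\cdot\|$, with probability tending to one. The probability is over the sample and the algorithm. Eigenvectors are compared up to sign.

We first record the cost of SPCA, including the spatial median.

**Theorem 2.1.** *Under (A1) and (A2), for every fixed $a>0$, the matrix $\hat{\mathbf S}$ can be computed to accuracy $n^{-a}$ in time $\tilde O(nd^2)$, and $u_1(\hat{\mathbf S})$ in time $\tilde O(nd)$.*

The lower bounds use either of two hypotheses on randomized algorithms that succeed with probability at least $2/3$ on every input.

- **(H1)** For every $\ell\ge4$ and $\delta>0$, no $O(N^{\ell-\delta})$ algorithm decides whether a 3-uniform hypergraph on $N$ vertices has an $\ell$-clique, that is, $\ell$ vertices all of whose triples are edges.
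- **(H2)** For every $\delta>0$ there is $\nu$ such that no $O(m^{2-\delta})$ algorithm decides whether two lists of $m$ binary vectors of length $\lfloor\nu\log_2m\rfloor$ contain an orthogonal pair, one vector from each list.

Hypothesis (H1) is the hyperclique hypothesis of Lincoln et al. (2018). Its failure would give an exponential improvement over exhaustive search for Max-3-SAT. Hypothesis (H2) follows from the randomized strong exponential time hypothesis (Williams, 2005). Neither makes any assumption about random inputs.

**Theorem 2.2.** *Assume (A1)–(A3) and let $\delta>0$. Under (H1), no algorithm computes $\hat{\mathbf K}$ to accuracy $n^{-57}$ in time $O(n^{2-\delta})$. Under (H2), the same holds with $57$ replaced by a constant depending only on $\eta$ and $\delta$.*

The algorithm may be designed for the particular distribution. The proof does not use the eigengap, so it also covers spherical normal data. It shows that even the single number $u_1(\mathbf\Sigma)^T\hat{\mathbf K}u_2(\mathbf\Sigma)$ is hard to compute.

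A leading eigenvector can often be found without forming the matrix, as in Theorem 2.1. The next theorem shows that this does not remove the quadratic cost of ECA.

**Theorem 2.3.** *Assume (A1)–(A3) and let $\delta>0$. Under (H1), no algorithm computes $u_1(\hat{\mathbf K})$ to accuracy $n^{-122}$ in time $O(n^{2-\delta})$. Under (H2), the same holds with $122$ replaced by a constant depending only on $\eta$ and $\delta$.*

The reason is that the sensitivity of the eigenvector reveals the matrix. If a few observations are moved, the change in $\hat{\mathbf K}$ is cheap to compute. The resulting change in $u_1(\hat{\mathbf K})$ then applies $\{\lambda_1(\hat{\mathbf K})\mathbf I-\hat{\mathbf K}\}^+$ to a vector of our choice, and $O(\log n)$ such products recover an entry of $\hat{\mathbf K}$. We have not optimized the constants 57 and 122. The time exponent is sharp.

**Corollary 2.1.** *Assume (A1)–(A3), (H1), $\eta\le0.3$ and $a\ge122$. The infimum of the exponents $b$ for which the estimator can be computed to accuracy $n^{-a}$ in time $O(n^b)$ is exactly $2$ for ECA, and at most $1+\eta$ for SPCA.*

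## 3 Fast ECA: Moderate Accuracy Setting

The average of $\mathbf H_{ij}$ over $M$ independent random pairs has conditional mean squared Frobenius error $(1-\|\hat{\mathbf K}\|_F^2)/M$, which is about $1/M$. It therefore needs of order $n^2$ pairs to reach error $n^{-1}$. We improve on this with a control variate.

Let $x_i=X_i-\mu$, $s_{ij}=\|x_i\|^2+\|x_j\|^2$ and $\rho_{ij}=2x_i^Tx_j/s_{ij}$. Since $\|x_i-x_j\|^2=s_{ij}(1-\rho_{ij})$, for every integer $q\ge1$,
$$(1-\rho_{ij}^{2q-1})\mathbf H_{ij}=\sum_{l=0}^{2q-2}\frac{(2x_i^Tx_j)^l}{s_{ij}^{l+1}}(x_i-x_j)(x_i-x_j)^T.\tag{2}$$
The right side can be summed over all pairs from weighted sample moments. Polynomial expansions are a standard tool for kernel sums (Alman et al., 2020), and combining tensor powers with fast matrix multiplication follows Valiant (2015). The useful feature of (2) is that $\rho_{ij}$ is of order $d^{-1/2}$ whatever the radii are.

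**Algorithm 1** (inputs: the sample, $\mu$, $q$ and $M$).

1. Compute the average of (2) over all pairs.
2. Compute the average of $\rho_{ij}^{2q-1}\mathbf H_{ij}$ over $M$ independent uniform pairs.
3. Return the sum $\tilde{\mathbf K}$ of the two averages.

Let $\omega\in(2,3]$ be such that $p\times p$ matrices can be multiplied in $O(p^\omega)$ operations. One may take $\omega=2.38$ (Coppersmith and Winograd, 1990).

**Theorem 3.1.** *Assume (A1) and (A2), and fix $q$ with $d^q\le n$. Then*
$$E\|\tilde{\mathbf K}-\hat{\mathbf K}\|_F^2\le \frac{C}{Md^{2q-1}} .$$
*For every fixed $a$, the matrix $\tilde{\mathbf K}$ can be computed to accuracy $n^{-a}$ in time $\tilde O(nd^{q(\omega-1)}+Md+nd^2)$.*

For example, $q=1$ and $M=nd$ give error $O_p(d^{-1}n^{-1/2})$ in time $\tilde O(nd^2)$, which is the cost of $\hat{\mathbf S}$ in Theorem 2.1. Larger $q$ gives the following result.

**Corollary 3.1.** *For every $a<\omega/(\omega-1)$ there are $\eta_0,\delta>0$ with the following property. If (A1) and (A2) hold with $\eta\le\eta_0$ and $\mu$ is given, then $\hat{\mathbf K}$ and $u_1(\hat{\mathbf K})$ can be computed to accuracy $n^{-a}$ in time $O(n^{2-\delta})$.*

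Ordinary matrix multiplication allows every $a<3/2$, and $\omega=2.38$ allows $a=1.72$. Algorithm 1 uses neither $\mathbf\Sigma$ nor the law of $\xi_1$.

## 4 Conclusion

Under standard complexity hypotheses, the advantage in speed of SPCA over ECA belongs to the two statistics and not only to their usual implementations. At high accuracy, ECA needs essentially quadratic time on typical elliptical samples, while SPCA needs little more than the time to read the data. At statistical accuracy, and well beyond it, the quadratic cost can be avoided. We have not located the accuracy at which the change occurs. For the matrix and small $\eta$, its exponent lies between 1.72 and 57 under (H1). Dimensions $d=n^{o(1)}$ and the sparse version of ECA are also left open.

## Appendix: Proof of Theorems

By equivariance, we work in coordinates in which $\mu=0$ and $\mathbf\Sigma$ is diagonal with decreasing entries. In the lower bounds, returning to the original coordinates costs $\tilde O(nd^2)$ per call of the assumed algorithm. Write $r_i=\|X_i\|$ and $U_i=U(X_i)$.

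We describe all procedures with real numbers and run them with $\lceil\log^3n\rceil$ binary places. On the events used below, intermediate values are at most $n^C$, divisors and inverted singular values are at least $n^{-C}$, and iterations have $O(\log n)$ steps. Numerical errors are thus below $2^{-c\log^3n}$. They alter the rounding of a query with probability $o(1)$, because a coordinate of $X_i$ has, given $\xi_i$, a unimodal density bounded by $C\sqrt d/\xi_i$. They likewise alter a comparison with a uniform random variable with probability $o(1)$. In the upper bounds, rounding the input moves the statistics by less than any power of $n$.

### A.1 Some useful lemmas

**Lemma A.1.** *Under (A1) and (A2), $E|U_1^TU_2|^{p}\le C_pd^{-p/2}$ for every $p\ge1$. Moreover, the following hold with probability tending to one.*

*(a) All $r_i$ lie in $[n^{-1/3},n]$, at least half of them are at most $C$, and $n^{-1}\sum_ir_i^{-1}\le C$.*

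*(b) $\max_{i\ne j}|U_i^TU_j|\le d^{-1/3}$. Hence $\|X_i-X_j\|\ge(r_i+r_j)/2$.*

*(c) The matrices $\hat{\mathbf K}$ and $n^{-1}\sum_iU_iU_i^T$ have norm at most $C/d$, and their two largest eigenvalues differ by at least $c/d$.*

*(d) With a suitable sign, $\|u_1(\hat{\mathbf K})-e_1\|=o(d^{-1/2})$.*

**Proof.** Let $\theta_i=G_i/\|G_i\|$. Then $|U_1^TU_2|\le\kappa|\theta_1^T\mathbf\Sigma\theta_2|$, which is sub-Gaussian with parameter $Cd^{-1/2}$. This gives the moment bound and (b). Part (a) follows from (A2) and the Markov and Chebyshev inequalities.

The matrix $\mathbf K$ is diagonal, with entries $\lambda_j(\mathbf\Sigma)E\{\theta_{1j}^2/\theta_1^T\mathbf\Sigma\theta_1\}$. The denominator lies in $[1/\kappa,\kappa]$ and has mean $\operatorname{tr}(\mathbf\Sigma)/d$ and variance $O(1/d)$. Also $E\theta_{1j}^4\le3/d^2$. By Cauchy–Schwarz, $\mathbf K_{jj}=\{1+O(d^{-1/2})\}\lambda_j(\mathbf\Sigma)/\operatorname{tr}(\mathbf\Sigma)$ uniformly in $j$.

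The variance of a U-statistic of order two is at most $2/n$ times that of its kernel. So both matrices in (c) are within $O_p(n^{-1/2})=o_p(1/d)$ of $\mathbf K$ in Frobenius norm, which proves (c). Since $\mathbf H_{12}^2=\mathbf H_{12}$, the same bound gives $E\|(\hat{\mathbf K}-\mathbf K)e_1\|^2\le2\mathbf K_{11}/n$. The sine of the angle in (d) is at most
$$\frac{\|(\hat{\mathbf K}-\mathbf K)e_1\|}{\mathbf K_{11}-\lambda_2(\hat{\mathbf K})}=O_p(\sqrt{d/n})=o_p(d^{-1/2}).\qquad\square$$

For $\nu\ge2$ and even $\ell\ge4\nu$, define problem $P(\nu,\ell)$ as follows. The input consists of vectors $\alpha_{ip},\beta_{jp}\in\{0,1\}^N$ for $i,j\le m$ and $p\le\ell$, where $N\le2m^{\nu/\ell}$. One must decide whether there is a *solution*, meaning a pair $(i,j)$ with $\alpha_{ip}^T\beta_{jp}>0$ for every $p$.

**Lemma A.2.** *Let $0<\delta'<1/2$. Under (H1) with $\nu=2$, and under (H2) with some $\nu=\nu(\delta')$, there is no even $\ell\ge4\nu$ for which $P(\nu,\ell)$ can be solved in time $O(m^{2-\delta'})$.*

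**Proof.** Given a hypergraph on $N$ vertices, let $i$ and $j$ range over the $m=N^{\ell/2}$ tuples of $\ell/2$ vertices. Let $\chi(i)\in\{0,1\}^N$ indicate the vertices that form, together with $i$, a clique on $\ell/2+1$ distinct vertices. For $p\le\ell/2$, set
$$\alpha_{ip}=e_{i_p},\quad\beta_{jp}=\chi(j),\quad\alpha_{i,p+\ell/2}=\chi(i),\quad\beta_{j,p+\ell/2}=e_{j_p}.$$
Every triple from two disjoint tuples has at most one vertex in one of them. So $(i,j)$ is a solution exactly when the two tuples together form an $\ell$-clique.

Given two lists as in (H2), split the coordinates into $\ell$ groups of size at most $\lceil(\nu/\ell)\log_2m\rceil$. Let $\alpha_{ip}$ indicate the pattern on group $p$ of the $i$th vector of the first list. Let $\beta_{jp}$ indicate all patterns orthogonal on group $p$ to the $j$th vector of the second list. The solutions are the orthogonal pairs. Both constructions take time $\tilde O(mN)=\tilde O(m^{5/4})$. $\square$

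For $D<d$, split $G_i=(w_i,z_i)$ with $w_i\in\mathbb R^D$. With the $\xi_i$ and $z_i$ fixed, write $\Phi(W)$ for $\hat{\mathbf K}_{12}$ as a function of $W=(w_1,\dots,w_n)$.

**Lemma A.3.** *Suppose that $\|z_i\|^2\ge d/2$ and $|z_i^Tz_j|\le\|z_i\|\|z_j\|/2$ for all $i\ne j$. There is $c_0=c_0(\kappa)>0$ such that $\Phi$ extends analytically to complex $W$ with $\max_i\|w_i\|\le c_0\sqrt d$, and $|\Phi|\le4$ there.*

**Proof.** Put $X_i(W)=\xi_i\mathbf\Sigma^{1/2}(w_i,z_i)/(w_i^Tw_i+\|z_i\|^2)^{1/2}$, with the principal square root. For small $c_0$ this is analytic, and $\|X_i(W)-X_i(0)\|\le Cc_0\xi_i$. The real vector $\Delta=X_i(0)-X_j(0)$ satisfies
$$\|\Delta\|^2\ge\kappa^{-1}(\xi_i^2+\xi_j^2-\xi_i\xi_j)\ge(\xi_i+\xi_j)^2/(4\kappa).$$
So for small $c_0$, the vector $\Delta'=X_i(W)-X_j(W)$ is within $\|\Delta\|/4$ of $\Delta$. The summand $\Delta'_1\Delta'_2/(\Delta'^T\Delta')$ then has a numerator of modulus at most $25\|\Delta\|^2/16$ and a denominator of modulus at least $7\|\Delta\|^2/16$. $\square$

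Let $n_0=\lceil\log n\rceil$, $g=(G_1,\dots,G_{n_0})$, $u=u_1(\hat{\mathbf K})$ and $\mathbf P=\mathbf I-uu^T$. Define the linear map $\mathbf J:\mathbb R^{n_0d}\to\mathbb R^d$ by $\mathbf Jh=\mathbf P(\partial_h\hat{\mathbf K})u$, where $\partial_h$ is the derivative with respect to $g$ in direction $h$.

**Lemma A.4.** *Under (A1) and (A2), with probability tending to one, $\|\mathbf J^Tv\|\ge c/(nd)$ for every unit vector $v\perp u$.*

**Proof.** Work on the event of Lemma A.1. Choose $C_1$ with $P(1/C_1\le\xi_1\le C_1)\ge1/2$, and let $C_2$ be a large constant. Call $i\le n_0$ good if $1/C_1\le\xi_i\le C_1$ and $u^TX_i\ge C_2/\sqrt d$. The number of good indices tends to infinity in probability, by Lemma A.1(d) and the asymptotic normality of $\sqrt d\,\theta_{i1}$.

By Lemma A.1(b), $\|\sum_{i\le n_0}U_iU_i^T\|\le2$. Therefore
$$\sum_{i\le n_0}\{(v^TU_i)^2+(v^T\mathbf\Sigma^{-1}U_i)^2\}\le C .$$
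So for each $v$ there is a good $i$ for which $v^TX_i$ and $\psi=v^T\mathbf\Sigma^{-1}X_i/\xi_i^2$ are both $o(1)$, uniformly in $v$. Put $\tau=u^TX_i$.

Moving $G_i$ in direction $\mathbf\Sigma^{-1/2}v$ moves $X_i$ with velocity $(\xi_i/\|G_i\|)y$, where $y=v-\psi X_i$. Let $\Delta_j=X_i-X_j$ and $Q_j=\|\Delta_j\|^2$, so that $Q_j$ is of order $(1+r_j)^2$. With $u$ and $v$ fixed, the derivative of $v^T\mathbf H_{ij}u$ with respect to $X_i$ in direction $y$ is
$$\frac{(v^Ty)(u^T\Delta_j)}{Q_j}+\frac{(v^T\Delta_j)(u^Ty)}{Q_j}-\frac{2(v^T\Delta_j)(u^T\Delta_j)(y^T\Delta_j)}{Q_j^2}.\tag{3}$$

We average (3) over $j\ne i$. By Lemma A.1(c), the averages of $(u^TU_j)^2$ and $(v^TU_j)^2$ are at most $C/d$.

- In the first term, $v^Ty=1+o(1)$ and $u^T\Delta_j/Q_j\ge\tau/Q_j-C|u^TU_j|$. By Lemma A.1(a), its average is at least $c\tau-C/\sqrt d$, with constants not depending on $C_2$. This is at least $c\tau/2$ for large $C_2$.
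- The second term is $o(\tau)$, because $u^Ty=-\psi\tau$.
- The third term has modulus at most $C(o(1)+|v^TU_j|)(\tau+|u^TU_j|)$. Its average is $o(\tau)$ by Cauchy–Schwarz.

We may also assume that $\|G_i\|\le2\sqrt d$ for all $i\le n_0$. Hence $\|\mathbf J^Tv\|\ge c\tau/(n\sqrt d)\ge c/(nd)$. $\square$

### A.2 Proof of Theorem 2.1

Let $f(x)=n^{-1}\sum_i\|X_i-x\|$. Its Hessian is
$$\frac1n\sum_i\frac{\mathbf I-U(X_i-x)U(X_i-x)^T}{\|X_i-x\|}.$$
On the ball $\|x\|\le n^{-2/5}$, Lemma A.1 shows that $\|X_i-x\|=\{1+o(1)\}r_i$ and that distinct signs have inner product $o(1)$. For two such signs $v,v'$ we have $2\mathbf I-vv^T-v'v'^T\succeq\mathbf I/2$. Pairing the observations with $r_i\le C$ shows that the Hessian is at least $c\mathbf I$. It is at most $C\mathbf I$ by Lemma A.1(a).

Since $\|\nabla f(0)\|=O_p(n^{-1/2})$, convexity gives $\|\hat\mu\|=O_p(n^{-1/2})$. The sample mean is also $O_p(n^{-1/2})$. Gradient descent from the sample mean, with a small constant step, therefore stays in the ball and converges geometrically. After $O(\log n)$ steps of cost $\tilde O(nd)$, it is within $n^{-a-1}$ of $\hat\mu$. This determines all signs, and hence $\hat{\mathbf S}$, up to $O(n^{-a-2/3})$. Forming the matrix costs $\tilde O(nd^2)$.

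Moreover, $\|\hat{\mathbf S}-n^{-1}\sum_iU_iU_i^T\|\le C\|\hat\mu\|\,n^{-1}\sum_ir_i^{-1}=o_p(1/d)$. So $\hat{\mathbf S}$ has norm at most $C/d$ and eigengap at least $c/d$. The error in the signs moves its leading eigenvector by $O(dn^{-a-2/3})=o(n^{-a})$. Power iteration from a random start needs $O(\log n)$ steps, and each costs $\tilde O(nd)$ when computed from the signs. $\square$

### A.3 Proof of Theorem 2.2

An *entry algorithm* is an algorithm that receives the variables $(\xi_i,G_i)_{i\le n}$ of (1) and computes $\hat{\mathbf K}_{12}$. Fix $\nu\ge2$, and let $\ell$ be the smallest even integer with $\ell\ge2\nu/\eta$. We prove the following claim.

**Claim.** *If an entry algorithm has accuracy $\epsilon=n^{-(21\nu+15)}$ and running time $T$, then $P(\nu,\ell)$ with $m=n/2$ can be solved in time $\tilde O(T+nd^2+n^2d^{-1/4})$.*

An algorithm for $\hat{\mathbf K}$ gives an entry algorithm at an extra cost of $\tilde O(nd^2)$. So the theorem follows from the claim and Lemma A.2 with $\delta'=\frac12\min\{\delta,1-2\eta,\eta/4\}$. For $\nu=2$ the accuracy exponent is 57.

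*Step 1: Encoding the instance.* We have $N\le2\sqrt d$. Put $D=\ell N+2\le C\sqrt d$, and draw $\xi_i$ and $G_i=(w_i,z_i)$ from the model. With probability tending to one, the assumptions of Lemma A.3 hold, and $\|z_i\|^2\le2d$ and $\|w_i\|\le Cd^{1/4}$ for all $i$.

Let $\mathbf\Sigma_1$ be the leading $D\times D$ block of $\mathbf\Sigma$. For $\sigma\in\{\pm1\}^\ell$, define $Y^\sigma=(y_1,\dots,y_n)$ by
$$y_i=\mathbf\Sigma_1^{-1/2}(1,1,\sigma_1\alpha_{i1},\dots,\sigma_\ell\alpha_{i\ell}),\qquad y_{m+j}=\mathbf\Sigma_1^{-1/2}(0,0,\beta_{j1},\dots,\beta_{j\ell})$$
for $i,j\le m$. All these vectors have norm at most $Cd^{1/4}$. Set
$$\Psi=2^{-\ell}\sum_\sigma\sigma_1\cdots\sigma_\ell\,\Phi(Y^\sigma).$$

The numbers $\zeta_i=\xi_i/(\|y_i\|^2+\|z_i\|^2)^{1/2}$ do not depend on $\sigma$, and $\zeta_i\ge\xi_i/\sqrt{3d}$. Changing $\sigma$ applies one isometry to the first $m$ observations, and this isometry fixes the first two coordinates. So pairs within either half contribute nothing to $\Psi$.

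The summand of the pair $(i,m+j)$ in $\Phi(Y^\sigma)$ is
$$\frac{\zeta_i^2}{Q-\sum_p\sigma_p\pi_p},\qquad \pi_p=2\zeta_i\zeta_{m+j}\,\alpha_{ip}^T\beta_{jp}\ge0,$$
where $Q$ does not depend on $\sigma$. Let $V_1,\dots,V_\ell$ be independent and uniform on $[-1,1]$. Apply the identity $\{f(x+\pi_p)-f(x-\pi_p)\}/2=\pi_pEf'(x+V_p\pi_p)$ once for each $p$. The contribution of this pair to $\binom n2\Psi$ becomes
$$\ell!\,\zeta_i^2\,\pi_1\cdots\pi_\ell\;E_V\Big(Q-\sum_pV_p\pi_p\Big)^{-\ell-1}.\tag{4}$$

The quantity in parentheses is a convex combination of the squared distances obtained for the different $\sigma$. It therefore lies in $(0,\kappa(\xi_i+\xi_{m+j})^2]$. So (4) is nonnegative, and it is positive exactly when $(i,j)$ is a solution.

If there is no solution, then $\Psi=0$. Otherwise fix a solution. Its two radial variables lie in $[1/\log n,\log n]$ with probability tending to one. Since $n^2\le d^{2/\eta}\le d^{\ell/2}$, (4) gives
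$$\Psi\ge d^{-3\ell/2-1}(\log n)^{-C}.$$
Put $k=6\ell+5$. It now suffices to compute each $\Phi(Y^\sigma)$ with error $O(d^{-k/4})=O(d^{-3\ell/2-5/4})$, and to compare the resulting value of $\Psi$ with $d^{-3\ell/2-9/8}$.

*Step 2: Evaluation near the model.* Fix $\sigma$ and let $F(t)=\Phi((1-t)W+tY^\sigma)$. Put $t_0=d^{-3/2}$. We show how to compute $F(t)$ with error $\epsilon$ for a given $t\in(0,t_0]$.

The vectors $v_i=(1-t)w_i+ty_i$ are independent. The density $p_i$ of $v_i$ is that of $N(ty_i,(1-t)^2\mathbf I_D)$. Its Kullback–Leibler divergence from the standard normal density $\phi$ is
$$\tfrac12\big[t^2\|y_i\|^2+D\{(1-t)^2-1-2\log(1-t)\}\big]\le Ct^2\sqrt d .$$
By Pinsker's inequality, the total variation distance is at most $Cd^{-5/4}$.

Apply the usual maximal coupling independently for each $i$. That is, keep $\tilde v_i=v_i$ with probability $\min\{1,\phi(v_i)/p_i(v_i)\}$. Otherwise draw $x\sim\phi$ repeatedly, and accept it as $\tilde v_i$ with probability $\{1-p_i(x)/\phi(x)\}_+$. The $\tilde v_i$ are then independent standard normal vectors, independent of all $(\xi_i,z_i)$. The expected number of extra draws is at most $n$, and the expected number of altered indices is at most $Cnd^{-5/4}$.

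The input $(\xi_i,(\tilde v_i,z_i))_{i\le n}$ has exactly the model distribution. So the entry algorithm returns $\Phi(\tilde v_1,\dots,\tilde v_n)$ within $\epsilon$, with probability tending to one. This value differs from $F(t)$ only through pairs that contain an altered index. We recompute those pairs directly, in expected time $\tilde O(nd^{-5/4}\cdot nd)=\tilde O(n^2d^{-1/4})$. Stopping at $\log n$ times the bound on the expected time adds $o(1)$ to the failure probability.

*Step 3: Extrapolation.* By Lemma A.3, $F$ is analytic and bounded by 4 on the disc $|t|\le R=cd^{1/4}$. By Cauchy's estimate, its Taylor polynomial $F_k$ of degree $k-1$ satisfies
$$|F(t)-F_k(t)|\le8(|t|/R)^k\qquad\text{for }|t|\le R/2 .$$
Use Step 2 at the $k$ nodes $t_0/k,2t_0/k,\dots,t_0$. Interpolate the computed values by a polynomial of degree at most $k-1$, and evaluate it at $t=1$. Interpolation reproduces $F_k$, and each Lagrange basis polynomial has modulus at most $(k/t_0)^{k-1}$ at 1. So the result differs from $F(1)=\Phi(Y^\sigma)$ by at most
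$$(k/t_0)^k\{\epsilon+8(t_0/R)^k\}+8R^{-k}\le C(\epsilon d^{3k/2}+d^{-k/4}).$$

Finally, $k\eta\le12\nu+17\eta$ and $\eta<1/2$ give $7k\eta/4<21\nu+15$. Thus $\epsilon\le Cd^{-7k/4}$, and the error is $O(d^{-k/4})$ as required. There are $2^\ell k$ calls in total. This number is constant, so all calls succeed with probability tending to one. $\square$

### A.4 Proof of Theorem 2.3

Let $a=21\nu+15$. Suppose that an algorithm $\mathcal A$ computes $u_1(\hat{\mathbf K})$ in time $T$ to accuracy $s^2$, where $s=n^{-a-4}$. We construct an entry algorithm with accuracy $n^{-a}$ and time $\tilde O(T+nd^2)$. The theorem then follows from the claim in A.3, and $2a+8=122$ when $\nu=2$.

*Step 1: Linearization.* Work on the events of Lemmas A.1 and A.4, and assume $d/2\le\|G_i\|^2\le2d$ for all $i$. Let $\mathbf A=\lambda_1(\hat{\mathbf K})\mathbf I-\hat{\mathbf K}$. Then $\mathbf Au=0$, and the eigenvalues of $\mathbf A$ on $u^\perp$ lie in $[\gamma,C\gamma]$, where $\gamma=c/d$.

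Write $u(g')$ for the leading eigenvector when $g$ is replaced by $g'$, with its sign aligned to $u$. For $\|g'-g\|\le1$, the distances $\|X_i-X_j\|$ remain of order $r_i+r_j$. The first two derivatives of $X_i$ are $O(r_i)$, so each $\mathbf H_{ij}$ has bounded first and second derivatives. At most $n_0n$ pairs move, so the first two derivatives of $\hat{\mathbf K}$ are $O(n_0/n)=o(\gamma)$. The leading eigenvalue therefore stays simple, with gap at least $\gamma/2$, and $u(\cdot)$ has bounded second derivatives. Differentiating the eigenvalue equation gives
$$u(g')=u+\mathbf A^+\mathbf J(g'-g)+O(\|g'-g\|^2).\tag{5}$$

One call of $\mathcal A$ gives a unit vector $\tilde u$ within $2s^2$ of $u$, where we choose the sign of $u$ to match. Define $\tilde{\mathbf P}$ and $\tilde{\mathbf J}$ as before, with $\tilde u$ in place of $u$. The matrices $\tilde{\mathbf J}$ and $\tilde{\mathbf J}^+$ can be computed in time $\tilde O(nd^2)$, since only $n_0n$ pairs enter. We have $\|\tilde{\mathbf J}-\mathbf J\|=O(s^2)$, and the range of $\tilde{\mathbf J}$ lies in $\tilde u^\perp$. Lemma A.4 therefore gives $\tilde{\mathbf J}\tilde{\mathbf J}^+=\tilde{\mathbf P}$ and
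$$\|\tilde{\mathbf J}^+\|\le n^2,\qquad\|\mathbf J\tilde{\mathbf J}^+-\mathbf P\|=O(n^2s^2).\tag{6}$$

*Step 2: Multiplication by $\mathbf A^+$.* Let $\varepsilon\sim N(0,\mathbf I_{n_0d})$ be a fresh draw and put $g'=\sqrt{1-s^2}\,g+s\varepsilon$. Replacing $g$ by $g'$ preserves the distribution of the sample. By Markov's inequality, with probability tending to one, the conditional probability that $\mathcal A$ fails at $g'$, given all $(\xi_i,G_i)$, is at most $0.01$. Assume this from now on.

Let $x$ be any vector with $\|x\|\le1$, chosen before $\varepsilon$. Put $h=\tilde{\mathbf J}^+x/(10n^2)$, so that $\|h\|\le0.1$. The laws of $\varepsilon$ and $\varepsilon+h$ are within $0.05$ in total variation. Hence, with conditional probability at least $0.9$, $\mathcal A$ succeeds at both $g'$ and $g'+sh$, and both points are within $s\sqrt n$ of $g$. In that case (5) and (6) give
$$\frac{10n^2}{s}\{u(g'+sh)-u(g')\}=\mathbf A^+x+O(n^3s).$$

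We compute the left side from the two outputs, with signs aligned to $\tilde u$. This adds an error $O(n^2s)$. Now take the coordinatewise median of $O(\log n)$ independent repetitions. With conditional probability at least $1-1/n$, this gives $\mathbf A^+x$ with error $O(\sqrt d\,n^{-a-1})$.

*Step 3: Inversion.* Starting from $x_0=0$, consider the iteration
$$x_{j+1}=x_j+\gamma(\mathbf Pe_2-\mathbf A^+x_j).$$
It stays in $u^\perp$, where $\mathbf I-\gamma\mathbf A^+$ has norm at most $1-1/C$. So it converges geometrically to $\mathbf A\mathbf Pe_2=\mathbf Ae_2$, and all iterates have norm $O(1/d)$.

Run it for $O(\log n)$ steps, using $\tilde{\mathbf P}$ and Step 2. Since $\|\mathbf I-\gamma\mathbf A^+\|\le1$ on all of $\mathbb R^d$, the errors of the individual steps at most add up. With probability tending to one, we obtain $\mathbf Ae_2$ within $n^{-a}$. Its first coordinate is $-\hat{\mathbf K}_{12}$. We have made $O(\log^2n)$ calls of $\mathcal A$. $\square$

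### A.5 Proof of Corollary 2.1

In view of Theorems 2.1 and 2.3, only the upper bound for ECA remains. Let $\mathbf X$ be the $n\times d$ data matrix, and let $\mathbf L$ be the Laplacian of the complete graph with weights $\|X_i-X_j\|^{-2}$. Then $\hat{\mathbf K}=\binom n2^{-1}\mathbf X^T\mathbf L\mathbf X$, and the weights can be read from $\mathbf X\mathbf X^T$.

For $\eta\le0.3$, a matrix product with dimensions $n,n,d$, in any order, takes $O(n^{2+\delta})$ operations for every $\delta>0$ (Le Gall, 2012). This covers $\mathbf X\mathbf X^T$ and $\mathbf L\mathbf X$. The last product costs $\tilde O(nd^2)$. Power iteration then finds the eigenvector, by Lemma A.1(c). $\square$

### A.6 Proof of Theorem 3.1

Given the data, $\tilde{\mathbf K}$ is unbiased for $\hat{\mathbf K}$. Since $\|\mathbf H_{ij}\|_F=1$ and $|\rho_{ij}|\le|U_i^TU_j|$, Lemma A.1 gives
$$E\|\tilde{\mathbf K}-\hat{\mathbf K}\|_F^2\le M^{-1}E|U_1^TU_2|^{4q-2}\le CM^{-1}d^{-(2q-1)}.$$
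The second average in Algorithm 1 has the form $\mathbf X^T\mathbf L'\mathbf X$, where $\mathbf L'$ is the Laplacian of a graph with $M$ edges and signed weights. It costs $\tilde O(Md+nd^2)$.

For the first average we use a result of Beylkin and Monzón (2010). For fixed $l$, $a$ and $C$, the function $s^{-l-1}$ is approximated on $[n^{-C},n^C]$, with relative error $n^{-a-1}$, by an explicit positive combination of $\tilde O(1)$ exponentials $e^{-bs}$. By Lemma A.1(a), this applies to all $s_{ij}$. Each term in (2) has Frobenius norm at most 2, so the substitution causes an error $O(n^{-a-1})$.

For one exponential, put $\varphi_i=e^{-br_i^2}$ and $T_l=\sum_i\varphi_iX_i^{\otimes l}$. The $(p,p')$ entry of $\sum_{i<j}\varphi_i\varphi_j(X_i^TX_j)^l(X_i-X_j)(X_i-X_j)^T$ equals
$$\sum_{I\in\{1,\dots,d\}^l}\big\{T_l[I]\,T_{l+2}[I,p,p']-T_{l+1}[I,p]\,T_{l+1}[I,p']\big\}.$$
All these tensors have order at most $2q$. Each is the product of a matrix of size at most $d^q\times n$ and one of size at most $n\times d^q$. This splits into $\lceil n/d^q\rceil$ square products and costs $\tilde O(nd^{q(\omega-1)})$. The contractions cost $\tilde O(d^{2q})$, which is no larger. $\square$

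### A.7 Proof of Corollary 3.1

For small $\delta$ and $\eta$, let $q$ be the largest integer with $q\eta\le(1-2\delta)/(\omega-1)$, and let $M=\lceil n^{2-2\delta}/d\rceil$. By Theorem 3.1, the time is $\tilde O(n^{2-2\delta})$ and the error is
$$O_p(d^{1/2-q}M^{-1/2})=O_p\big(n^{-\omega/(\omega-1)+3\delta+2\eta}\big).$$
By Lemma A.1(c) and the Davis–Kahan inequality, the error of the leading eigenvector is at most $Cd$ times larger. Choose $\delta$ and $\eta_0$ small enough that $3\delta+3\eta_0<\omega/(\omega-1)-a$. $\square$
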